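# The cutoff method misses the optimal ROC curve by an absolute constant over every non-nested Glivenko–Cantelli model space

Claude

*Autonomous unpublished manuscript*

Liu and Zhu [2022] concluded that, among the constrained, weighted and cutoff methods, only the first targets the optimal ROC curve over a misspecified model space. They showed the failure of the other two on particular numerical examples. This paper determines the model spaces on which these two methods fail. Over a Glivenko–Cantelli model space, the worst-case error of the best cutoff rule is zero if the classifiers are nested, and is otherwise at least an absolute constant, however rich the model is. For finite VC dimension the constant can be taken to be $1/38$. We also characterize the closed model spaces with zero cutoff error, and show that the weighted method fails generically. Practical implications come first, followed by the statements, supporting lemmas and proofs.

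## A Practical issues and earlier work

This section explains how the results bear on the choice of a method.

The constrained method maximizes the true positive rate (TPR) subject to a bound on the false positive rate (FPR). It targets the optimal ROC curve whenever the attainable FPR-TPR pairs form a closed set [Liu and Zhu, 2022, Proposition 1]. Our results concern its two competitors.

The cutoff method fits one discriminant function and varies its threshold. It is consistent under correct specification [Liu and Zhu, 2022, Theorem 4]. The negative results known to us concern particular models, chiefly linear ones [Anderson and Bahadur, 1962; Bach et al., 2006; Liu and Zhu, 2022, Theorem S2]. They leave open whether a richer model or a better loss makes the worst-case error arbitrarily small. Theorems 1 and 2 show that neither does, until the model can fit pure noise at every sample size. This applies even to monotone classifiers in two or more variables, where one score is optimal for all misclassification costs [see, e.g., Jordan et al., 2022]. Overlaying classifiers [Clémençon and Vayatis, 2008] does not contradict this, since it leaves the model space. Kitagawa et al. [2021] answer the complementary question of which losses survive misspecification at a single cost.

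The weighted method varies a class weight and interpolates. Its failure is illustrated in Theorems S1 and S4 of Liu and Zhu [2022]. Sufficient conditions for the corresponding duality gap to vanish are known for large, decomposable or densely decomposable, classes [Chamon et al., 2023; Kalogerias and Pougkakiotis, 2022]. Theorem 4 shows that for small classes failure is typical. Interpolated points can be attained by randomization [Provost and Fawcett, 2001], but in general not within the model.

## B Optimal ROC curve and the errors of the two methods

In this section, we fix notation and define the two errors, both at the population level.

Let $\mu$ be the standard normal law on $\mathbb R^p$. A *distribution* is a probability measure with a density with respect to $\mu$. Let $P=(P_-,P_+)$ be the distributions of $X$ given $Y=-1$ and $Y=1$. We identify a classifier with the Borel set $A$ on which it predicts $1$, and write $R(A)=(P_-(A),P_+(A))$.

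A model space $\mathcal H$ is a nonempty family of classifiers. Inclusions are understood up to null sets, and topological terms refer to the metric $\mu(A\triangle B)$. Two sets are *comparable* if one contains the other, and a *chain* is a family of pairwise comparable sets. Let $S(\mathcal H)$ be the closure of $R(\mathcal H)$. The optimal ROC curve is its Pareto frontier, $\gamma(\mathcal H)=\mathrm{PF}(S(\mathcal H))$.

We say that $(u',v')$ *$t$-dominates* $(u,v)$ if $u'\le u+t$ and $v'\ge v-t$, and we use the same term for classifiers. Let $\mathrm{gap}(U,V)$ be the infimum of the $t\ge0$ such that every point of $U$ is $t$-dominated by a point of $V$.

The cutoffs of one discriminant function form a chain in $\mathcal H$. We therefore define
$$\Delta_T(\mathcal H,P)=\inf_{\text{chains }\mathcal C\subseteq\mathcal H}\mathrm{gap}(S(\mathcal H),S(\mathcal C)),\qquad \Delta_T(\mathcal H)=\sup_P\Delta_T(\mathcal H,P).$$
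This bounds the error of the cutoff method from below for every loss, weight and fitting algorithm, even one that knows $P$. If $t>\Delta_T(\mathcal H)$, then
$$\text{for all }P\text{ and }A,B\in\mathcal H,\text{ some comparable }C,C'\in\mathcal H\ \ t\text{-dominate }A\text{ and }B\text{ respectively.}\tag{1}$$
Complementing all classifiers and exchanging the classes maps $(u,v)$ to $(1-v,1-u)$. This *complement symmetry* preserves (1).

With the 0/1 loss, the weighted method finds a point of $S(\mathcal H)$ on each upper-left supporting line. Its interpolated curve, in the sense of Corollary S4 of Liu and Zhu [2022], is thus $\mathrm{PF}(\mathrm{conv}\,S(\mathcal H))$. We define
$$\Delta_W(\mathcal H,P)=\mathrm{gap}(\mathrm{conv}\,S(\mathcal H),S(\mathcal H)),\qquad \Delta_W(\mathcal H)=\sup_P\Delta_W(\mathcal H,P).$$
The interpolated curve equals $\gamma(\mathcal H)$ exactly when $\Delta_W(\mathcal H,P)=0$. Otherwise $\gamma(\mathcal H)$ is not the Pareto frontier of any compact convex set, so the interpolated curve is wrong for every surrogate loss as well.

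Both errors are Lipschitz in $P$ for total variation. Hence the suprema do not change if we require smooth positive densities.

Finally, $\mathcal H$ is *Glivenko–Cantelli* if, under every distribution, empirical frequencies converge in probability uniformly over each countable subfamily. Examples are classes of finite VC dimension [Vapnik and Chervonenkis, 1971], convex sets [Ranga Rao, 1962] and monotone sets [Blum, 1955].

## C Cutoff method over a general model space

Our main result makes no assumption on the model space.

**Theorem 1.** *Every model space $\mathcal H$ has at least one of the following properties.*

*(i) $\mathcal H$ is a chain, in which case $\Delta_T(\mathcal H)=0$.*

*(ii) $\Delta_T(\mathcal H)\ge 1/14400$.*

*(iii) There are a countable $\mathcal H_0\subseteq\mathcal H$ and a distribution $\nu$ such that independent $X_1,X_2,\ldots\sim\nu$ almost surely satisfy the following. For every $n$, every labeling of $X_1,\dots,X_n$ is fitted by a member of $\mathcal H_0$ with at most $n/10$ errors.*

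*A Glivenko–Cantelli model space satisfies (i) or (ii).*

The proof shows that a small cutoff error forces approximate closure under unions and intersections. Majority votes then stop the approximation errors from accumulating, a device due to von Neumann [1956] and Schapire [1990]. We use it in the minimax form familiar from boosting [Freund, 1995]. Property (iii) resembles the description by Talagrand [1987] of classes that are not Glivenko–Cantelli.

For finite VC dimension, a different argument gives a much better constant.

**Theorem 2.** *If $\mathcal H$ has finite VC dimension and is not a chain, then $\Delta_T(\mathcal H)\ge1/38$.*

Consider, for instance, polynomial classifiers of a fixed positive degree. There is one pair of smooth densities under which every polynomial score misses some point of the optimal curve. Each of its cutoffs is worse than that point by more than $0.026$ in FPR or in TPR.

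We do not determine the best constants, but they are at most $1/3$. Take $\mathcal H=\{\emptyset,A,A^c,\mathbb R^p\}$ with $0<\mu(A)<1$. If $R(A)\notin(1/3,2/3)^2$, a trivial classifier $\frac13$-dominates $A$ or $A^c$. Otherwise $A$ and $A^c$ $\frac13$-dominate each other. In both cases one of them can be dropped.

The next result identifies all closed model spaces with zero error. Write $\mathcal H|_E=\{C\cap E:C\in\mathcal H\}$, and call $E$ *regular* if $\Delta_W(\mathcal H|_E)=0$. Proposition 1 below gives a geometric test for regularity.

**Theorem 3.** *A closed model space $\mathcal H$ satisfies $\Delta_T(\mathcal H)=0$ if and only if*

*(a) it is a lattice, that is, closed under finite unions and intersections, and*

*(b) $A\setminus B$ is regular whenever $A,B\in\mathcal H$ are incomparable.*

Lyapunov's theorem states that an atomless $\mathbb R^k$-valued measure has convex range. It shows that the space $\mathcal H_a$ of all classifiers satisfies (b), so $\Delta_T(\mathcal H_a)=0$.

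Alternative (iii) cannot be removed from Theorem 1, even among spaces with positive error. For $0<r<1$, the closed space $\{C:\mu(C)\le1-r\}$ is not a lattice, so its error is positive. Its error is at most $r$, because we can delete one set of $\mu$-measure and $P_+$-measure $r$ from all members of a chain in $\mathcal H_a$.

## D Weighted method over a general model space

We now turn to the weighted method. Identify sets with their indicators. Let $\overline{\mathcal H}$ be the closure and $K$ the closed convex hull of $\mathcal H$ in the weak topology of $L^2(\mu)$. Both are compact, and $\langle g,f\rangle=\int gf\,d\mu$ is continuous in $f\in K$ for every $g\in L^1(\mu)$. Extending $R$ linearly, we have $R(\overline{\mathcal H})=S(\mathcal H)$ and $R(K)=\mathrm{conv}\,S(\mathcal H)$. An *edge* of $K$ is a one-dimensional face.

**Proposition 1.** *$\Delta_W(\mathcal H)=0$ if and only if $\overline{\mathcal H}$ contains every edge of $K$.*

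This adapts to ROC curves a principle from the theory of sets with convex projections [see, e.g., Barov et al., 2002]. Small model spaces always have a missing edge, and a slight perturbation of $P$ reveals one.

**Theorem 4.** *Let $\mathcal H$ be totally bounded, with at least two members.*

*(i) The set $\{P:\Delta_W(\mathcal H,P)>0\}$ is nonempty and open in total variation. Its closure contains every $P$ for which $\gamma(\mathcal H)$ has more than one point. It is dense if the closure of $\mathcal H$ contains $\emptyset$ and $\mathbb R^p$.*

*(ii) If $\mathcal H$ is connected, then $\gamma(\mathcal H)\setminus\mathrm{PF}(\mathrm{conv}\,S(\mathcal H))\ne\emptyset$ for some $P$.*

Glivenko–Cantelli spaces are totally bounded. Indeed, an infinite separated family would cut exponentially many subsets from a random sample, contrary to the entropy criterion of Vapnik and Chervonenkis [1971]. Thus the failure of both methods, which Liu and Zhu found in examples, occurs over every non-nested Glivenko–Cantelli model space and for every loss.

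## E Supporting Lemmas

Lemmas 1–4 lead to Theorems 1 and 2, and Lemmas 5–7 supply the convex geometry for the other results.

Fix a countable dense $\mathcal H_0\subseteq\mathcal H$ and a non-null set $E$. For $x\in E^m$, let $T(x)=\{(1_A(x_i))_{i\le m}:A\in\mathcal H_0\}$. Let $\nu_{n,y}$ be $\mu(\cdot\mid E)$ conditioned on the dyadic cube of side $2^{-n}$ that contains $y$. The first lemma lets distributions imitate point masses. It is related to the approximation theorem of Adams and Nobel [2010].

**Lemma 1.** *For almost every $x\in E^m$, we have $\nu_{n,x_i}(A)\to1_A(x_i)$ for all $i$ and $A\in\mathcal H_0$. Moreover, for every $\sigma\in\{0,1\}^m\setminus T(x)$,*
$$\sup_{A\in\mathcal H}\ \prod_{i:\sigma_i=1}\nu_{n,x_i}(A)\prod_{i:\sigma_i=0}(1-\nu_{n,x_i}(A))\to0.$$

**Proof of Lemma 1.** The first claim is martingale convergence. For the second, let $N=\{y\in E^m:\sigma\notin T(y)\}$, a Borel set. For $A\in\mathcal H_0$, the product is the probability under $\bigotimes_i\nu_{n,x_i}$ that $A$ produces $\sigma$. It is therefore at most $(\bigotimes_i\nu_{n,x_i})(N^c)$. This bound extends to $\mathcal H$ by continuity. It tends to zero for almost every $x\in N$, again by martingale convergence. ∎

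Call $E$ *one-way* if for every $\delta>0$ there are distributions $\nu_\pm$ concentrated on $E$ with $\nu_+(C)(1-\nu_-(C))\le\delta$ for all $C\in\mathcal H$.

**Lemma 2.** *If $A,B\in\mathcal H$ are incomparable and both $A\setminus B$ and $B\setminus A$ are one-way, then $\Delta_T(\mathcal H)\ge1/3$.*

**Proof of Lemma 2.** Suppose that (1) holds with $t<1/3$. For $\delta=1/n$, take such distributions $\nu_\pm$ on $A\setminus B$ and $\nu'_\pm$ on $B\setminus A$. Put $P_\pm=\frac13\nu_\pm+\frac23\nu'_\pm$, so that $R(A)=(\frac13,\frac13)$ and $R(B)=(\frac23,\frac23)$.

Evaluate $(\nu_-,\nu_+,\nu'_-,\nu'_+)$ at the sets $C,C'$ given by (1). Along a subsequence, the two vectors converge to coordinatewise comparable limits $x,y\in[0,1]^4$. We have $x_2(1-x_1)=x_4(1-x_3)=0$, and likewise for $y$.

The FPR of $x$ is below $2/3$, so $x_3<1$ and $x_4=0$. Its TPR is positive, so $x_2>0$ and $x_1=1$. The TPR of $y$ exceeds $1/3$, so $y_4>0$ and $y_3=1$. Its FPR is below $1$, so $y_1<1$. Thus $x_1>y_1$ and $x_4<y_4$, a contradiction. ∎

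**Lemma 3.** *Let $\Delta_T(\mathcal H)<s^2$ with $0<s\le1/20$. For all $A,B\in\mathcal H$ and every distribution $\nu$, some $C'\in\mathcal H$ satisfies $\nu(C'\triangle(A\cup B))\le2s$. The same holds for $A\cap B$.*

**Proof of Lemma 3.** By complement symmetry it suffices to treat unions. We may assume that $\nu(A)>0$ and $\nu(B\setminus A)>0$, since otherwise $B$ or $A$ works. Let $\nu_1,\nu_2,\nu_3$ be $\nu$ conditioned on $A$, $B\setminus A$ and $(A\cup B)^c$. Put $t=s^2$, $a=3s/2$ and
$$P_+=a\nu_1+(1-a)\nu_2,\qquad P_-=(\nu_2+\nu_3)/2.$$
If $\nu(A\cup B)=1$, take $P_-=\nu_2$ and ignore $\nu_3$ below. Let $C,C'$ be given by (1).

Since $R(A)=(0,a)$, we get $\nu_2(C)\le2t$, and then $\nu_1(C)\ge1-3t/a=1-2s$. Since $P_+(B)\ge1-a$, we get
$$1-\nu_2(C')\le\frac{a+t}{1-a}\le1.7s.$$
Since $P_-(B)=1/2$, we get $\nu_3(C')\le1-\nu_2(C')+2t\le2s$. Finally, $\nu_2(C')>\nu_2(C)$ forces $C\subseteq C'$, so $\nu_1(C')\ge1-2s$. The conditional error of $C'$ on each of the three regions is thus at most $2s$. ∎

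A binary word is *alternating* if consecutive letters differ. For a finite set $W$ of such words, let $\mathcal G_W$ consist of the subsets of $[0,1]$ whose indicator, for some $w_1\cdots w_r\in W$, takes the values $w_1,\dots,w_r$ on $r$ consecutive, possibly empty, intervals covering $[0,1]$. This family is compact in $L^1[0,1]$. The next lemma uses bounded alternation along indiscernible sequences, an idea from model theory [Simon, 2015].

**Lemma 4.** *Let $\mathcal H$ have VC dimension $d<\infty$, and let $E$ be non-null. There are a finite nonempty $W$ and distributions $\kappa_{N,1},\dots,\kappa_{N,N}$ on $E$ such that, with*
$$\phi_N(A)=\sum_{i=1}^N\kappa_{N,i}(A)\,1_{((i-1)/N,\,i/N]},$$
*the families $\phi_N(\mathcal H)$ converge to $\mathcal G_W$ in the Hausdorff distance of $L^1[0,1]$.*

**Proof of Lemma 4.** Draw $x_1,x_2,\ldots$ independently from $\mu(\cdot\mid E)$. Fix an outcome in which they are distinct and Lemma 1 holds for every tuple with distinct indices. The infinite Ramsey theorem gives infinite index sets $I_1\supseteq I_2\supseteq\cdots$ such that $T$ takes a single value $T_\ell$ on increasing $\ell$-tuples from $I_\ell$.

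The set $T_*=\bigcup_\ell T_\ell$ is closed under deleting letters. It omits a word of length $d+1$, and that word can be obtained by deletions from any word with at least $2d+2$ runs (maximal constant stretches). Hence words in $T_*$ have at most $2d+1$ runs.

Let $w^{(n)}$ be $w$ with each letter repeated $n$ times. Let $W$ consist of the alternating $w$ such that $w^{(n)}\in T_*$ for all $n$. Choose $n_0$ with $w^{(n_0)}\notin T_*$ for every alternating $w\notin W$. This is possible because only finitely many alternating words need checking.

Let $W_N$ consist of the words of length $N$ obtained from a word of $W$ by repeating each letter zero or more times. Then $W_N\subseteq T_N$. Conversely, take $\sigma\in T_N$ with $N>(2d+1)n_0$, and delete its runs shorter than $n_0$. The remainder lies in $T_*$ and has only runs of length at least $n_0$, so its run values form a word of $W$. Thus $W\ne\emptyset$, and $\sigma$ is within Hamming distance $(2d+1)n_0$ of $W_N$.

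Now fix an increasing $N$-tuple $y$ from $I_N$, and consider the vectors $(\nu_{n,y_i}(A))_{i\le N}$ with $A\in\mathcal H$. By Lemma 1, every word of $T_N$ is a limit of such vectors as $n\to\infty$. If $q$ is any subsequential limit, with $A$ allowed to depend on $n$, the lemma also puts in $T_N$ every word that agrees with $q$ at its integer coordinates. The other coordinates are therefore shattered, and there are at most $d$ of them.

For some large $n$, these vectors consequently form a set within $\ell^1$-Hausdorff distance $d+1$ of $T_N$. Taking $\kappa_{N,i}=\nu_{n,y_i}$ puts $\phi_N(\mathcal H)$ within $O(1/N)$ of $\mathcal G_W$. ∎

We next use Milman's theorem: if the closed convex hull of a compact set is compact, its extreme points belong to that set. Part (i) below goes back to Dubins [1962], and its use in (ii) follows Lindenstrauss [1966].

**Lemma 5.** *(i) Let $F\subseteq K$ be compact and convex. An extreme point of the subset of $F$ defined by $k$ linear equations lies in a compact face of $F$ of dimension at most $k$.*

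*(ii) If $\mathcal H$ is totally bounded with at least two members, then $\overline{\mathcal H}$ is its metric closure, and $K$ has an edge whose midpoint is not in $\overline{\mathcal H}$.*

**Proof of Lemma 5.** For (i), let $f$ be the extreme point. The set $V=\{y:f\pm sy\in F\text{ for some }s>0\}$ is a linear space, and $F\cap(f+V)$ is the smallest face containing $f$. If $\dim V>k$, some nonzero $y\in V$ solves the $k$ homogeneous equations, which contradicts extremality. The face is compact because $V$ has finite dimension.

For (ii), the metric closure is compact, hence weakly closed. So it equals $\overline{\mathcal H}$, which consists of indicators. The midpoint of two distinct elements of $K$ is never an indicator, so it suffices to find an edge.

An affine space of dimension $k$ contains at most $2^k$ indicators. By Milman's theorem, every compact finite-dimensional face of $K$ is therefore a polytope with vertices in $\overline{\mathcal H}$. If $K$ had no edge, each such face would be a point. By (i) and the Krein–Milman theorem, every $m\in K$ would then agree with some element of $\overline{\mathcal H}$ on any finite set of continuous linear functionals. This gives $K=\overline{\mathcal H}$, which is impossible. ∎

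**Lemma 6.** *Let $m\notin\overline{\mathcal H}$ lie on an edge $J$ of $K$, and let $\rho\in L^1(\mu)$ be such that $\langle\rho,\cdot\rangle$ is nonconstant on $J$. There are a bounded $g$ and an $\eta>0$ such that*
$$\langle g,h-m\rangle\le-\eta\quad\text{whenever }h\in\overline{\mathcal H}\text{ and }|\langle\rho,h-m\rangle|\le\eta.\tag{2}$$
*For all small $\epsilon>0$, moreover,*
$$\langle\rho+\epsilon g,h-m\rangle<0\quad\text{whenever }h\in\overline{\mathcal H}\text{ and }\langle\rho,h-m\rangle\le0.\tag{3}$$

**Proof of Lemma 6.** The face $J$ meets $\Pi=\{f\in K:\langle\rho,f-m\rangle=0\}$ only at $m$, so $m$ is extreme in $\Pi$. By Milman's theorem, $m$ lies outside the closed convex hull of $\overline{\mathcal H}\cap\Pi$. Separate it strictly from that hull by some $g$, taking $g=0$ if the hull is empty. All functions in $K$ take values in $[0,1]$, so we may truncate $g$ to make it bounded. Compactness of $\overline{\mathcal H}$ now gives (2). When $\epsilon\|g\|_1<\eta$, claim (3) follows from (2) if $\langle\rho,h-m\rangle\ge-\eta$, and is immediate otherwise. ∎

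The last lemma uses Proposition 1, whose proof needs only Lemmas 5 and 6. Write $[U,V]=\{C\in\mathcal H:U\subseteq C\subseteq V\}$.

**Lemma 7.** *Subsets and limits of regular sets are regular. Suppose further that $\mathcal H$ is a closed lattice, that $U\subseteq V$ belong to $\mathcal H$, and that $V\setminus U$ is regular. Then*

*(i) $1_U+\theta1_{V\setminus U}$ lies in the weak closure of $[U,V]$ for every $\theta\in[0,1]$;*

*(ii) for every $P$ and $\epsilon>0$, some finite chain $\mathcal C\subseteq[U,V]$ has $\mathrm{gap}(S([U,V]),S(\mathcal C))\le\epsilon$.*

**Proof of Lemma 7.** Let $E'\subseteq E$ be non-null. The pairs of $\mathcal H|_{E'}$ under $P$ are those of $\mathcal H|_E$ under $P_\pm(\cdot\mid E')$, multiplied coordinatewise by $P_\pm(E')$. If a factor is zero, any distribution on $E'$ may serve as the conditional one. This scaling preserves convex combinations and $0$-domination, which settles subsets. Limits are settled because $E_n\to E$ implies $S(\mathcal H|_{E_n})\to S(\mathcal H|_E)$ for each $P$.

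For (i), put $E=V\setminus U$. Then $\mathcal L=\mathcal H|_E=\{C\setminus U:C\in[U,V]\}$ is a closed lattice containing $\emptyset$ and $E$. Let $K'$ be its closed convex hull. We claim that
$$\{f>s\}\in\mathcal L\quad\text{if }f\in K',\ 0<s<1\text{ and }\mu(f=s)=0.\tag{4}$$
For a finite mixture, this level set is a finite union of intersections of members. The general case follows because $f$ is an $L^2$-limit of finite mixtures.

The closed Boolean algebra $\mathcal B=\{C\in\mathcal L:E\setminus C\in\mathcal L\}$ is a $\sigma$-algebra on $E$. For each atom $G$ of $\mathcal B$, we show that the segment from $0$ to $1_G$ is an edge of $K'$. Suppose that $\theta1_G=\lambda f+(1-\lambda)f'$ with $f,f'\in K'$ and $0<\lambda<1$. Both functions vanish off $G$. If $f$ is not constant on $G$, choose $s$ with $\mu(f=s)=0$ such that $\{f>s\}$ and $G\cap\{f<s\}$ are non-null. The second set equals $\{f'>s'\}$, where $s'=(\theta-\lambda s)/(1-\lambda)\in(0,1)$. By (4), both sets lie in $\mathcal L$. They therefore lie in $\mathcal B$ and split the atom $G$, a contradiction.

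Proposition 1 now shows that $\theta1_G$ is weakly approximable by members of $\mathcal L$, which we may intersect with $G$. Lyapunov's theorem gives the same conclusion on the atomless part of $\mathcal B$. Taking unions over that part and sufficiently many atoms proves (i).

For (ii), take a finite sublattice $\mathcal F\subseteq[U,V]$ whose pairs are $\epsilon/2$-dense in $S([U,V])$, and let $L_\lambda=P_+-\lambda P_-$. We use the nesting argument of Topkis [1978]. If $0<\lambda\le\lambda'$, and $A$ and $B$ maximize $L_\lambda$ and $L_{\lambda'}$ over $\mathcal F$, then
$$L_\lambda(A\cup B)-L_\lambda(A)\ge L_{\lambda'}(B\setminus A)=L_{\lambda'}(B)-L_{\lambda'}(A\cap B)\ge0.$$
Hence the largest maximizers exist and form a chain $V_0\subseteq\cdots\subseteq V_k$. The polygonal line through their pairs is $\mathrm{PF}(\mathrm{conv}\,S(\mathcal F))$.

It remains to fill in each segment. Start from $C_0=V_{j-1}$, and for $i<N$ obtain $C_{i+1}$ by applying (i) to $[C_i,V_j]$ with $\theta=1/(N-i)$. The resulting nested sets have pairs as close as we wish to equally spaced points of the segment. A large $N$ proves (ii). ∎

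## F Proofs

**Proof of Theorem 1.** Assume that (i) and (ii) fail. Lemma 3 then applies with $2s=\epsilon:=1/60$. For a Borel set $D$, define
$$e(D)=\sup_\nu\inf_{C\in\mathcal H}\nu(C\triangle D),$$
where $\nu$ ranges over distributions. By Lemma 3,
$$\max\{e(D\cup D'),\,e(D\cap D')\}\le e(D)+e(D')+\epsilon.\tag{5}$$
The map $(f,\nu)\mapsto\int|f-1_D|\,d\nu$ is affine and continuous in each variable, and $f$ ranges over the compact convex set $K$. The minimax theorem [Sion, 1958] therefore gives
$$e(D)=\min_{f\in K}\|f-1_D\|_\infty.$$
Let $f_D$ attain this minimum.

We first prove an error-correcting inequality. Fix $\nu$, and take finite mixtures $f_n$ of members of $\mathcal H$ that converge to $f_D$ almost everywhere. Draw $C_1,C_2,C_3$ independently from the $n$th mixture, and form their majority vote
$$M=(C_1\cap C_2)\cup(C_3\cap(C_1\cup C_2)).$$
An error of $M$ requires two individual errors, so
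$$\mathbb E\,\nu(M\triangle D)\le3\int|f_n-1_D|^2\,d\nu\le3e(D)^2+o(1).$$
Four applications of (5) give $e(M)\le4\epsilon$. Consequently
$$e(D)\le3e(D)^2+1/15\quad\text{for every }D.$$
The concave function $x-3x^2$ exceeds $1/15$ at both $x=1/10$ and $x=13/60$. So $e$ takes no value in $[1/10,13/60]$.

If $e(D)$ and $e(D')$ are below $1/10$, then (5) bounds the value of $e$ at their union and intersection by $13/60$. These values are therefore below $1/10$ as well. By induction,
$$\|f_D-1_D\|_\infty<1/10\quad\text{for every }D\text{ in the lattice generated by }\mathcal H.\tag{6}$$

Now take incomparable $A,B\in\mathcal H$ and include them in $\mathcal H_0$. By Lemma 2, one of $A\setminus B$ and $B\setminus A$ is not one-way. Call it $E$, and put $\nu=\mu(\cdot\mid E)$. We have $(1,0)\in T(x,y)$ for almost every $(x,y)\in E^2$, because otherwise Lemma 1 would make $E$ one-way.

Almost surely, then, for all $i\ne j$ some $C_{ij}\in\mathcal H_0$ contains $X_i$ but not $X_j$. A nonconstant labeling with positive indices $I\subset\{1,\dots,n\}$ is realized by
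$$D=\bigcup_{i\in I}\ \bigcap_{j\le n,\ j\notin I}C_{ij},$$
and the constant labelings are realized by $A$ and $B$.

The lattice generated by $\mathcal H_0$ is countable. For each of its members $D$, fix a sequence of finite mixtures from $\mathcal H_0$ that converges to $f_D$ almost everywhere. Almost surely, all these convergences and the bounds (6) hold at every $X_i$. For each labeling, some mixture therefore makes fewer than $n/10$ errors on average, and so does one of its components. This proves (iii).

Finally, apply (iii) to $2n$ points, labeling the first half $1$ and the second half $0$. Some member of $\mathcal H_0$ has empirical frequencies on the two halves that differ by at least $4/5$. Hence $\mathcal H$ is not Glivenko–Cantelli. ∎

**Proof of Theorem 2.** Suppose that $\Delta_T(\mathcal H)<t<1/38$. By Lemma 2, some non-null $E$ is not one-way. Apply Lemma 4 to it.

A bounded density $g$ on $[0,1]$ defines the distribution $\sum_i\big(\int_{(i-1)/N}^{i/N}g\big)\kappa_{N,i}$, which gives $A$ the mass $\int g\,\phi_N(A)$. The maps $\phi_N$ preserve order, and $\mathcal G_W$ is compact. Passing to subsequential limits, we see that (1) holds for $\mathcal G_W$ and all pairs of bounded densities. Let $r$ be the greatest length of a word in $W$.

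*Case $r\le2$.* If $10\notin W$, all members of $\mathcal G_W$ are final segments. The uniform densities on $[0,1/2]$ for $\nu_+$ and on $[1/2,1]$ for $\nu_-$ then show that $E$ is one-way. The case $01\notin W$ is symmetric. So $\mathcal G_W$ consists of all initial and final segments.

Give the four quarters of $[0,1]$ the uniformly spread $(P_-,P_+)$-masses
$$(0,\tfrac13),\quad(\tfrac23,0),\quad(0,\tfrac23),\quad(\tfrac13,0).$$
A member that $t$-dominates $[0,1/4]$ is a non-null initial segment inside $[0,1/2]$. A member that $t$-dominates $[1/2,1]$ is a final segment that meets the third quarter and misses the first. These are incomparable, contrary to (1).

*Case $r\ge3$.* By complement symmetry, we may assume that a word $w\in W$ of length $r$ starts with $0$. Put $k=\lfloor(r-1)/2\rfloor\ge1$, and divide $[0,1]$ into $r+2k$ blocks labeled $0,1,0,\ldots$ in turn. There are $2k+1$ blocks labeled $0$. Among the blocks labeled $1$, call the first $k$ *light* and the next $k$ *heavy*. When $r$ is even, one *terminal* block remains. Define measures $M_\pm$, uniform on each block, with the following masses.

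| Block | labeled $0$ | light | heavy | terminal |
|---|---|---|---|---|
| $M_-$ | 2 | 0 | 2 | 0 |
| $M_+$ | 0 | 1 | 4 | 2 |

Their totals are at most $8k$ and $7k$. Put $b=2$ if there is a terminal block, and $b=0$ otherwise. Let $A$ be the union of the light and terminal blocks, and $B$ the union of the heavy and terminal blocks. Both have pattern $w$, so they belong to $\mathcal G_W$. Applying (1) to the normalized measures gives comparable $C,C'\in\mathcal G_W$ with
$$\begin{aligned}M_-(C)&\le8kt,& M_+(C)&\ge k+b-7kt,\\ M_-(C')&\le2k+8kt,& M_+(C')&\ge4k+b-7kt.\end{aligned}\tag{7}$$
The heavy blocks contribute at most $16kt$ to $M_+(C)$. Hence $C$ meets at least $k-23kt$ light blocks in positive measure. Also $M_+(C)\le k+b+16kt<M_+(C')$, so $C\subseteq C'$. The number $j$ of light blocks that $C'$ meets in positive measure thus satisfies
$$j\ge k-23kt.\tag{8}$$

Say that $C'$ *loses* a block if its indicator differs from the label almost everywhere on that block. The labels have $r+2k$ runs, while $C'$ has at most $r$. Deleting a letter removes at most two runs, so $C'$ loses at least $k$ blocks. Exactly $k-j$ of these are light, so at least $j$ are not.

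The signed measure $M_+-M_-$ attains its maximum $3k+b$ on the union of the blocks labeled $1$. Losing a light block costs $1$, and losing any other block costs $2$. Therefore
$$(M_+-M_-)(C')\le3k+b-(k-j)-2j=2k+b-j.$$
By (7), the left side is at least $2k+b-15kt$, so $j\le15kt$. Together with (8), this gives $t\ge1/38$, a contradiction. ∎

**Proof of Theorem 3.** Suppose first that $\Delta_T(\mathcal H)=0$. Lemma 3 with $\nu=\mu$ and $s\to0$ gives (a).

For (b), let $A,B$ be incomparable, and suppose that $E=A\setminus B$ is not regular. By the scaling in Lemma 7, there is a pair $Q$ concentrated on $E$ with $\Delta_W(\mathcal H,Q)>0$. Let $S_Q$ denote $S(\mathcal H)$ under $Q$. Some point of $\mathrm{PF}(\mathrm{conv}\,S_Q)$ lies outside $S_Q$. It lies on an upper supporting line $\ell$ with slope in $(0,\infty)$, between consecutive points $z_1$ and $z_1+2\delta$ of $S_Q\cap\ell$. Here $\delta=(\delta_-,\delta_+)$ has positive coordinates.

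Put $F=B\setminus A$ and $M_\pm=Q_\pm+\delta_\pm\mu(\cdot\mid F)$. Under these measures, each $C\in\mathcal H$ has the pair
$$z+\mu(C\mid F)\,\delta\quad\text{with }z\in S_Q,$$
which lies on or below $\ell$. The members $C\cap A$ and $C\cup B$ agree with $C$ on $E$, and contain none and all of $F$, respectively. So $z_1+\delta$ and $z_1+2\delta$ are limits of attainable pairs.

Apply (1) to the normalized measures with $t\to0$. Since both points lie on $\ell$, we obtain comparable $C_n,C_n'$ whose pairs converge to $z_1+\delta$ and $z_1+2\delta$. The set $S_Q$ has no point strictly between $z_1$ and $z_1+2\delta$ on $\ell$. This forces $\mu(C_n\mid F)\to1$ and $\mu(C'_n\mid F)\to0$. But $M_+(C_n)<M_+(C_n')$ for large $n$, so neither set contains the other. This contradiction proves (b).

Conversely, assume (a) and (b), and fix $P$. Since $S(\mathcal H)$ is compact, it suffices to show that any finite list of members is $\epsilon$-dominated by a finite chain, for every $\epsilon>0$. We use induction on the length of the list.

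Suppose that a finite chain has been found, and let $B$ be the next member. If $B$ is comparable with the whole chain, add it. Otherwise let $C_1$ and $C_2$ be the smallest and largest members of the chain that are incomparable with $B$. Put $U=C_1\cap B$ and $V=C_2\cup B$. Members before $C_1$ are contained in $U$, and members after $C_2$ contain $V$. All other members, and $B$, lie in $[U,V]$. If $V\setminus U$ is regular, Lemma 7(ii) replaces them by a chain in $[U,V]$ at arbitrarily small cost, which finishes the induction.

It remains to prove this regularity. The set $B\setminus U=B\setminus C_1$ is regular by (b). Let $0<\theta<1$. Lemma 7(i), with parameter $1-\theta$, gives $G\in[U,B]$ such that $\mu(B\setminus G)<2\theta$ and $N=B\setminus(C_2\cup G)$ is non-null. With parameter $\theta$, it gives $G'\in[U,B]$ such that $\mu(G'\setminus U)<2\theta$ and $G'\cap N$ is non-null.

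The members $C_2\cup G$ and $G'$ are incomparable, as witnessed by $C_2\setminus B$ and $G'\cap N$. So $(C_2\cup G)\setminus G'$ is regular by (b). It lies within distance $4\theta$ of $V\setminus U$, and letting $\theta\to0$ shows that $V\setminus U$ is regular. ∎

**Proof of Proposition 1.** Suppose that $\overline{\mathcal H}$ contains every edge, and let $z\in\mathrm{PF}(R(K))$. The elements of $K$ mapped into a supporting line at $z$ form a compact face $F$. Within $F$, the condition $R(f)=z$ is a single linear equation. By Lemma 5(i), an extreme point of its solution set is extreme in $K$ or lies on an edge of $K$. In either case it belongs to $\overline{\mathcal H}$, so $z\in S(\mathcal H)$.

Conversely, let $m\notin\overline{\mathcal H}$ lie on an edge $J$. Choose $1\le\rho\le2$ with $\langle\rho,\cdot\rangle$ nonconstant on $J$, and apply Lemma 6. For small $\epsilon$, let $P_-$ and $P_+$ have densities proportional to $\rho$ and $\rho+\epsilon g$. By (3), no point of the compact set $S(\mathcal H)$ $0$-dominates $R(m)$. Hence $\Delta_W(\mathcal H,P)>0$. ∎

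**Proof of Theorem 4.** The set in (i) is open by continuity, and nonempty by Lemma 5(ii) and Proposition 1. Let $P$ have densities $f_\pm$, and suppose that $\Delta_W(\mathcal H,P)=0$ and that $\gamma(\mathcal H)$ has more than one point. Then $\gamma(\mathcal H)$ is the graph of a strictly increasing concave function on a nondegenerate interval. Let $\lambda\in(0,\infty)$ be a supporting slope at an interior point, and put $g_0=f_+-\lambda f_-$.

For $\delta>0$, there are two distinct members of $\overline{\mathcal H}$ that maximize $\langle g_0,\cdot\rangle$ to within $\delta$. Their midpoint $m_0$ is a $\delta$-subgradient at $g_0$ of the continuous convex function $g\mapsto\max_{f\in K}\langle g,f\rangle$ on $L^1(\mu)$.

We use the theorem of Brøndsted and Rockafellar [1965]: for a continuous convex function on a Banach space and $\beta>0$, a $\delta$-subgradient at a point lies within $\delta/\beta$ of an exact subgradient at a point within distance $\beta$. With $\beta=4\delta$, it gives $g_1$ with $\|g_1-g_0\|_1\le4\delta$ whose face of maximizers $F\subseteq K$ contains a function within $1/4$ of $m_0$ in $L^\infty$. That function is not an indicator.

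The face $F$ is the closed convex hull of $F\cap\overline{\mathcal H}$, so the latter has at least two members. By Lemma 5(ii), $F$ has an edge $J$. This is also an edge of $K$, and its midpoint $m$ is not in $\overline{\mathcal H}$. Put
$$\rho=f_-+|g_1-g_0|/\lambda+b,$$
where the function $\delta\le b\le2\delta$ is chosen so that $\langle\rho,\cdot\rangle$ is nonconstant on $J$. Take $g$ and $\epsilon$ from Lemma 6 with $\epsilon\|g\|_\infty<\delta$, and put
$$\rho_+=g_1+\lambda(\rho+\epsilon g)=f_++(g_1-g_0)+|g_1-g_0|+\lambda(b+\epsilon g)>0.$$
The point $m$ maximizes $\langle g_1,\cdot\rangle$. So (3) shows that every $h\in\overline{\mathcal H}$ with $\langle\rho,h-m\rangle\le0$ has $\langle\rho_+,h-m\rangle<0$. The normalized densities $\rho,\rho_+$ therefore have positive $\Delta_W$, and they converge to $f_-,f_+$ in $L^1$ as $\delta\to0$.

If the closure of $\mathcal H$ contains $\emptyset$ and $\mathbb R^p$, then $(0,0)$ and $(1,1)$ belong to $\gamma(\mathcal H)$ whenever both densities are positive. Such $P$ are dense, which proves (i).

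For (ii), take the edge $J$ and its midpoint $m$ from Lemma 5(ii), and use the distributions in the proof of Proposition 1. The connected set $\overline{\mathcal H}$ contains both endpoints of $J$, so it contains some $h_0$ with $\langle\rho,h_0-m\rangle=0$. Choose $h\in\overline{\mathcal H}$ that $0$-dominates $h_0$ and has $R(h)\in\gamma(\mathcal H)$. Then
$$-\epsilon\|g\|_1\le\langle\rho,h-m\rangle\le0.$$
For small $\epsilon$ there is thus an $m'\in J$ with the same FPR as $h$, and $m'\to m$ as $\epsilon\to0$. By (2), $\langle g,h-m'\rangle<0$ for small $\epsilon$. Hence $R(m')$ has a strictly larger TPR than $R(h)$, so $R(h)\notin\mathrm{PF}(\mathrm{conv}\,S(\mathcal H))$. ∎

## References

T. M. Adams and A. B. Nobel. Uniform approximation and bracketing properties of VC classes. arXiv:1007.4037, 2010.

T. W. Anderson and R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, 33:420–431, 1962.

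F. R. Bach, D. Heckerman, and E. Horvitz. Considering cost asymmetry in learning classifiers. *Journal of Machine Learning Research*, 7:1713–1741, 2006.

S. Barov, J. Cobb, and J. J. Dijkstra. On closed sets with convex projections. *Journal of the London Mathematical Society*, 65:154–166, 2002.

J. R. Blum. On the convergence of empiric distribution functions. *Annals of Mathematical Statistics*, 26:527–529, 1955.

A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society*, 16:605–611, 1965.

L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro. Constrained learning with non-convex losses. *IEEE Transactions on Information Theory*, 69:1739–1760, 2023.

S. Clémençon and N. Vayatis. Overlaying classifiers: a practical approach for optimal ranking. *Advances in Neural Information Processing Systems*, 21, 2008.

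L. E. Dubins. On extreme points of convex sets. *Journal of Mathematical Analysis and Applications*, 5:237–244, 1962.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

A. I. Jordan, A. Mühlemann, and J. F. Ziegel. Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Annals of the Institute of Statistical Mathematics*, 74:489–514, 2022.

D. Kalogerias and S. Pougkakiotis. Strong duality in risk-constrained nonconvex functional programming. arXiv:2206.11948, 2022.

T. Kitagawa, S. Sakaguchi, and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.

J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, 15:971–972, 1966.

R. Liu and Y. Zhu. On the consistent estimation of optimal Receiver Operating Characteristic (ROC) curve. *Advances in Neural Information Processing Systems*, 35, 2022. With supplementary material.

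F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 42:203–231, 2001.

R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33:659–680, 1962.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

M. Talagrand. The Glivenko–Cantelli problem. *Annals of Probability*, 15:837–870, 1987.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.
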